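# SHARP LOWER BOUNDS FOR NONADAPTIVE LINEAR ESTIMATORS OF GAUSSIAN RARE-EVENT GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For Gaussian inputs and piecewise linear rare events, mixture importance sampling is known to estimate gradients with a polynomially growing efficiency ratio. We ask how much can be gained by changing the estimator or the sampler. For the gradient of an expected excess with respect to the input mean, the likelihood ratio (LR) estimator under this mixture has asymptotically at most half the variance of the pathwise estimator. Little more is possible when one estimator must serve translated copies of the payoff. Suppose the payoff is nonnegative and piecewise polynomial, and the score is uniformly positive at the leading dominating points. Then no unbiased linear single-run or weak derivative estimator, under any sampler, improves the LR second moment by more than a constant factor on average over bounded translations. For the excess of a nondegenerate minimum of $k$ linear functions over a level $\gamma$, the sharp asymptotic constant under Gaussian averaging is one. In that model, nonadaptive linear estimators need order $\gamma^k$ runs for bounded relative error across translations.

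## 1 INTRODUCTION

Gradients of tail expectations are needed to optimize risk measures and to hedge options that are far out of the money. Estimating them by simulation involves two choices. One is the derivative estimator, usually infinitesimal perturbation analysis (IPA), the likelihood ratio (LR) method, a combination of the two (L'Ecuyer 1990), or a weak derivative (Pflug 1989). The other is the importance sampling (IS) distribution.

Bai et al. (2022a) study these choices for a Gaussian input $X$, an event $\{g(X)\ge\gamma\}$ with $g$ piecewise linear, and a piecewise polynomial payoff. They use the Gaussian mixture that Bai et al. (2022b) designed for the probability of the event. For both IPA and LR, they show that the second moment divided by the squared probability grows at most polynomially in $\gamma$. They leave the degree and coefficients of the polynomial open. Their result does not distinguish between IPA and LR, or say whether another sampler and estimator would do better.

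In this paper, we prove three lower bounds that address these questions. The first concerns IPA under the mixture. For the payoff $(g-\gamma)_+$, with $g$ continuous, piecewise linear and unbounded above, the total variance of the IPA gradient with respect to the mean is asymptotically at least twice that of the LR gradient (Theorem 2). For linear $g$, IPA wins by a factor of two under crude Monte Carlo (MC) and loses by a factor of two under IS.

The second bound allows any sampler. It cannot concern a single known payoff, since the sampler could be tailored to it. Indeed, samplers fitted to the rare-event set can have bounded or vanishing relative error (Botev 2017; Ahn and Zheng 2023). We therefore follow the treatment of superefficiency by Le Cam (1953) and apply one estimator to nearby problems, namely translates of the payoff. A ladder of strikes evaluated on one sample is an example.

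For nonnegative payoffs, and under a sign condition on the score, we show that unbiased linear single-run and weak derivative estimators have bounded average gain over the mixture LR estimator (Theorem 4). For the excess of a nondegenerate minimum of $k$ linear functions, the gain averaged over Gaussian translations is asymptotically at most one. There we also compute the degree, which is $k$, and the leading coefficient. The third bound shows that, in this last model, nonadaptive linear combinations of many dependent runs cannot lower the degree (Theorem 6).

We briefly review related work. Nakayama (1995) showed that IS efficiency carries over to derivatives in highly reliable Markovian systems. Cui et al. (2022) give conditions under which IPA has smaller variance than LR without IS, including for European and Asian deltas. Parmas and Sugiyama (2021) parameterize all unbiased single-run estimators that are linear in the payoff and its gradient, and review examples in which LR beats IPA. Theorem 4 is a lower bound over their class.

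The closest lower bound we know is that of Beh and Morio (2026), who optimize one sampler for several fixed integrands. We also use the root sum of squares that appears in their bound. Our additional step is to apply the unknown estimator to that function, which allows the estimator to vary along with the sampler.

The rest of the paper has three sections. Section 2 states and proves the bounds, Section 3 works out examples in closed form, and Section 4 concludes.

## 2 LOWER BOUNDS FOR GRADIENT ESTIMATION

Let $X\sim N(\theta v,I_d)$, where $v$ is a unit vector. A general covariance reduces to this case by a linear change of variables. Write $\phi$ for the standard normal density and $\sigma(x)=(v^\top x)\phi(x)$. We want to estimate

$$\frac{\partial}{\partial\theta}\mathbb E_\theta[h(X)]\Big|_{\theta=0}=\int h\sigma .$$

Limits are taken as $\gamma\to\infty$ with the model fixed. The symbols $c$ and $C$ denote positive constants that do not depend on $\gamma$.

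**Assumption 1** The function $g$ is continuous, unbounded above, and affine on each cell of a fixed partition of $\mathbb R^d$ into finitely many full-dimensional polyhedra. Let $P_1,\dots,P_n$ be the closed cells on which $g$ is unbounded above, and let $A_i=P_i\cap\{g\ge\gamma\}$. Thus $A=\{g\ge\gamma\}=\bigcup_iA_i$ for large $\gamma$. The payoff $h$ is nonnegative, vanishes outside $A$, and equals a fixed nonzero polynomial in $(x,\gamma)$ on the interior of each $A_i$.

Let $x_i$ be the point of $A_i$ closest to the origin, and let $\rho=\min_i|x_i|$. The sampler of Bai et al. (2022a) and its likelihood ratio are

$$p(x)=\frac1n\sum_{i=1}^n\phi(x-x_i),\qquad L(x)=\frac{\phi(x)}{p(x)}. \tag{1}$$

With $\tilde X\sim p$, the two standard estimators are

$$Z_{LR}(h)=(v^\top\tilde X)\,h(\tilde X)L(\tilde X),\qquad Z_{IPA}(h)=v^\top\nabla h(\tilde X)\,L(\tilde X).$$

The second is unbiased when $h$ is continuous. The next assumption excludes cancellation between the leading dominating points.

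**Assumption 2** There is $\delta>0$ such that, for large $\gamma$, $v^\top x_i\ge\delta\gamma$ whenever $|x_i|\le(1+\delta)\rho$.

**Example 1** (Minimum of linear functions) Let $g(x)=\min_{j\le k}w_j^\top x$ and $h=(g-\gamma)_+$, where the $w_j^\top$ are the linearly independent rows of a matrix $W$. Put $S=WW^\top$ and $\ell=S^{-1}\mathbf 1$. We suppose that every $\ell_j>0$, which is what we mean by nondegenerate, and that $v^\top W^\top\ell>0$. The point of $A$ closest to the origin is $x^*=\gamma W^\top\ell$, and it lies in every $A_i$. Hence $p$ is the density of $N(x^*,I_d)$, and both assumptions hold.

Let $B$ be a closed ball in $\mathbb R^d$. For $t\in B$ and an estimator $Z$, write

$$h_t(x)=h(x-t),\qquad D(t)=\int h_t\sigma,\qquad M_Z(t)=\mathbb E[Z(h_t)^2].$$

We write $M_{LR}$ and $M_{IPA}$ for the two estimators above. The sampler (1) does not move with $t$. For $\eta\in(0,1/2)$, call $\{x\in A+t:|x|\le(1+\eta)\rho\}$ the *core*.

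**Lemma 1** Under Assumption 1, $c\gamma\le\rho\le|x_i|\le C\gamma$. For fixed $\eta$ and large $\gamma$, the following hold uniformly in $t\in B$.

(i) $\int h_t\phi\ge e^{-\rho^2/2-O(\gamma)}$ and $\int h_t^2\phi^2\ge e^{-\rho^2-O(\gamma)}$.

(ii) Let $|F|$ be bounded by a fixed polynomial in $\gamma$ and $|x|$. Over the part of $A+t$ outside the core, the integrals of $|F|\phi$ and $|F|\phi^2/p$ are at most $e^{-\rho^2/2-c\gamma^2}$ and $e^{-\rho^2-c\gamma^2}$, respectively.

(iii) If $x\in A_i+t$ lies in the core, then $|x-x_i|^2\le3\eta\rho^2$ and $|x_i|\le(1+2\eta)\rho$.

*Proof.* Since $g$ is Lipschitz, $\rho\ge c\gamma$. Each $P_i$ has a recession direction along which $g$ increases. Moving a fixed ball in $P_i$ a distance $O(\gamma)$ in that direction puts it inside $A_i$, so $|x_i|\le C\gamma$.

Contracting this ball toward $x_i$ by the factor $1/\gamma$ gives a ball in $A_i$ of radius $c/\gamma$, within distance $O(1)$ of $x_i$. The coefficients of $h$ on $A_i$ are polynomials in $\gamma$, and at least one is bounded away from zero for large $\gamma$. By the equivalence of norms on polynomials of bounded degree, the integrals of $h$ and $h^2$ over the small ball are at least $\gamma^{-C}$. Taking $i$ with $|x_i|=\rho$ gives (i).

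By convexity, $|x|^2\ge|x_i|^2+|x-x_i|^2$ on $A_i$. Hence, on $A_i+t$,

$$|x_i|\le|x|+O(1),\qquad |x-x_i|^2\le|x|^2-\rho^2+O(|x|+\gamma).$$

This gives (iii). Since $p(x)\ge\phi(x-x_i)/n$, it also gives

$$\phi(x)^2/p(x)\le\exp\{-(|x|^2+\rho^2)/2+O(|x|+\gamma)\}. \tag{2}$$

Integrating $|F|\phi$ and $|F|$ times (2) over $|x|>(1+\eta)\rho$ proves (ii). □

### 2.1 IPA and LR under the Mixture Sampler

**Theorem 2** Let $g$ be as in Assumption 1 and let $h=(g-\gamma)_+$. Then

$$\limsup_{\gamma\to\infty}\frac{\sum_v\mathrm{Var}\,Z_{LR}(h)}{\sum_v\mathrm{Var}\,Z_{IPA}(h)}\le\frac12,$$

where $v$ runs over an orthonormal basis. Under Assumption 2, the same bound holds for the single direction $v$.

*Proof.* Let $m_0=\int_A\phi^2/p$, and let $\langle\cdot\rangle$ denote expectation under the density $1_A\phi^2/(m_0p)$. Since $p$ is bounded, Lemma 1(i) for the payoff $1_A$ gives $m_0\ge e^{-\rho^2-O(\gamma)}$. By Lemma 1(ii), the complement of the core therefore contributes $o(1)$ to every expectation below.

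We first bound $\nabla\log p$, by an argument familiar from empirical Bayes theory (see Jiang and Zhang 2009). This vector is the average of the $x_j-x$ with weights proportional to $e^{-|x-x_j|^2/2}$. Jensen's inequality gives

$$e^{|\nabla\log p(x)|^2/2}\le\frac{n}{\sum_je^{-|x-x_j|^2/2}}\le ne^{|x-x_i|^2/2}\quad\text{for every }i.$$

So $\nabla\log p$ is polynomially bounded, and on the core

$$|\nabla\log p|^2\le2\log n+3\eta\rho^2. \tag{3}$$

Define the rescaled excess, score and pathwise derivative by

$$\xi=\frac{2\rho^2}{\gamma}h,\qquad \zeta=\frac{v^\top x}{\rho},\qquad s=\frac\rho\gamma\,v^\top\nabla g .$$

Since $g$ is piecewise affine, $x^\top\nabla g=g+O(1)$. Thus $x^\top\nabla\xi=2\rho^2(1+O(1/\gamma))+\xi$ almost everywhere on $A$.

Let $j\in\{1,2\}$ and $r\in\{0,2\}$. The vector field $x\,\xi^j\zeta^r\phi^2/p$ is locally Lipschitz and decays rapidly by (2), so its divergence integrates to zero. This reads

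$$j\,(1+O(1/\gamma))\,\langle\xi^{j-1}\zeta^r\rangle=\left\langle\xi^j\zeta^r\,\frac{2|x|^2+x^\top\nabla\log p-d-j-r}{2\rho^2}\right\rangle .$$

By (3), the fraction equals $1+O(\sqrt\eta)+o(1)$ on the core. Since $\eta$ is arbitrary and $\langle\zeta^r\rangle$ is bounded, we obtain

$$\langle\xi\zeta^r\rangle=\langle\zeta^r\rangle+o(1),\qquad\langle\xi^2\zeta^r\rangle=2\langle\zeta^r\rangle+o(1).$$

The same argument for the field $v\,\xi\zeta\phi^2/p$ gives

$$\langle s\zeta\rangle=\langle\xi\zeta^2\rangle+\frac{\langle\xi\zeta\,v^\top\nabla\log p\rangle}{2\rho}-\frac{\langle\xi\rangle}{2\rho^2}=\langle\zeta^2\rangle+o(1).$$

Put $m=m_0\gamma^2/\rho^2$. Using $s^2\ge2s\zeta-\zeta^2$, we get

$$M_{LR}(0)=\frac m4\langle\xi^2\zeta^2\rangle=\frac m2\big(\langle\zeta^2\rangle+o(1)\big),\qquad M_{IPA}(0)=m\langle s^2\rangle\ge m\big(\langle\zeta^2\rangle-o(1)\big).$$

The two estimators have the same mean. Therefore

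$$2\,\mathrm{Var}\,Z_{LR}\le\mathrm{Var}\,Z_{IPA}+o(m),$$

$$\mathrm{Var}\,Z_{IPA}\ge M_{IPA}(0)-M_{LR}(0)\ge\frac m2\big(\langle\zeta^2\rangle-o(1)\big).$$

Summing over a basis and using $\sum_v\langle\zeta^2\rangle=\langle|x|^2\rangle/\rho^2\ge1$ proves the first claim. Under Assumption 2, Lemma 1(iii) with a small $\eta$ gives

$$v^\top x\ge\delta\gamma/2\quad\text{on the core}. \tag{4}$$

Hence $\langle\zeta^2\rangle\ge c$, and the second claim follows. □

Section 3.1 shows that the factor of two is attained, and that other models give arbitrarily large factors.

### 2.2 Arbitrary Samplers

Call an estimator *elementary* if it has the form

$$Z(f)=\alpha f(Y)+\beta^\top\nabla f(Y)-\alpha'f(Y'), \tag{5}$$

where $(\alpha,\beta,\alpha',Y,Y')$ is a random vector, $\alpha'\ge0$, and $Y$ has a density. Its law may depend on $\gamma$ and on the model in any way, but the same law is used for every $f$. The class contains LR, IPA, their combinations with state-dependent coefficients, and weak derivatives with any coupling, each under any IS distribution.

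We say that $Z$ is *unbiased on $A+B$* if $\mathbb EZ(f)=\int f\sigma$ for every locally Lipschitz $f$ that vanishes outside $A+B$ and has $f$ and $\nabla f$ of polynomial growth. If $h$ is discontinuous, we instead require $\beta=0$ and unbiasedness for all measurable $f$ of polynomial growth that vanish outside $A+B$.

The next lemma limits the total precision that one estimator can achieve across the payoffs $h_t$. We write $\sigma_\pm$ for the positive and negative parts of $\sigma$.

**Lemma 3** Suppose that Assumptions 1 and 2 hold, and that $Z$ is elementary and unbiased on $A+B$. Let $\chi_t(x)\ge0$ be jointly measurable, with $\int_B\chi_t(x)^2\phi(t)\,dt\le K$ for all $x$. Suppose that $J(t)=\int h_t\chi_t\sigma_+$ is bounded on $B$ for each $\gamma$. Then

$$\int_B\frac{J(t)^2}{M_Z(t)}\,\phi(t)\,dt\le(1+o(1))K,$$

where the $o(1)$ term depends on neither $Z$ nor $\chi$.

*Proof.* By (4) and Lemma 1, uniformly on $B$,

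$$D(t)\ge e^{-\rho^2/2-O(\gamma)},\qquad\int h_t^2\sigma_-^2/p\le e^{-\rho^2-c\gamma^2}.$$

Hence there is $\varepsilon=o(1)$ such that

$$\int h_t^2\sigma_-^2/p\le\varepsilon^2D(t)^2\le\varepsilon^2M_Z(t). \tag{6}$$

Let $\omega=J/M_Z$, taken to be zero where $M_Z=\infty$. It is bounded for each large $\gamma$, because $M_Z\ge D^2$. The integral in the statement is

$$I=\int_B\omega J\phi=\int_B\omega^2M_Z\phi .$$

For functions of $t$, define the seminorm $\|F\|_\omega^2=\int_BF^2\omega^2\phi$, and put

$$H(x)=\|t\mapsto h_t(x)\|_\omega .$$

By the triangle inequality, $H$ belongs to the class on which $Z$ is unbiased. We claim that, almost surely,

$$Z(H)\le\|t\mapsto Z(h_t)\|_\omega. \tag{7}$$

This is a variant of the convexity inequality for gradients (Lieb and Loss 2001). For small $r>0$, the triangle inequality gives

$$\frac{(1+r\alpha)H(Y+r\beta)-H(Y)}{r}\le\left\|\frac{(1+r\alpha)h_t(Y+r\beta)-h_t(Y)}{r}\right\|_\omega .$$

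Suppose $h$ is continuous. Since $Y$ has a density, almost surely $H$ is differentiable at $Y$, and so is $h_t$ for almost every $t$. Letting $r\downarrow0$ and using bounded convergence yields

$$\alpha H(Y)+\beta^\top\nabla H(Y)\le\|\alpha h_t(Y)+\beta^\top\nabla h_t(Y)\|_\omega .$$

When $\beta=0$, this inequality is immediate and needs no continuity. Subtracting $\alpha'H(Y')=\|\alpha'h_t(Y')\|_\omega$ and using the triangle inequality again proves (7).

Unbiasedness, (7) and Jensen's inequality now give $\int H\sigma\le\sqrt I$. By the Cauchy–Schwarz inequality and (6),

$$\int H\sigma_-\le\Big(\int H^2\sigma_-^2/p\Big)^{1/2}\le\varepsilon\sqrt I .$$

Finally, $\int_B\omega(t)h_t(x)\chi_t(x)\phi(t)\,dt\le\sqrt K\,H(x)$ for every $x$. Integrating this against $\sigma_+$ gives

$$I\le\sqrt K\int H\sigma_+\le\sqrt K\,(1+\varepsilon)\sqrt I .$$

Since $I$ is finite, $I\le(1+\varepsilon)^2K$. □

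Define the *gain* of $Z$ over the mixture LR estimator by

$$\Gamma_Z(t)=M_{LR}(t)/M_Z(t).$$

It is the factor by which $Z$ lowers the efficiency ratio of Bai et al. (2022a), whichever benchmark is used in the denominator.

**Theorem 4** Suppose that Assumptions 1 and 2 hold. For each $\gamma$, let $Z$ be elementary and unbiased on $A+B$.

(a) There is a constant $C$, depending only on the model and $B$, such that

$$\limsup_{\gamma\to\infty}\int_B\Gamma_Z(t)\,\phi(t)\,dt\le C.$$

(b) In Example 1 we can take $C=1$ for every $B$. Moreover, with $\phi_S$ the density of $N(0,S)$, uniformly on $B$,

$$\frac{M_{LR}(t)}{D(t)^2}\sim\frac{\ell_1\cdots\ell_k}{2^{k+1}\phi_S(Wt)}\,\gamma^k. \tag{8}$$

*Proof.* (a) Apply Lemma 3 with $\chi_t=h_t\phi/\|h_t\phi\|_2$, where the norm is that of $L^2(dx)$. Let $\Delta$ be the diameter of $B$. For any $x$ and any $t\in B$,

$$\|h_t\phi\|_2^2\ge\int_Bh(x-t')^2\phi(x+t-t')^2dt'\ge\phi(x)^2e^{-2x^\top t-\Delta^2}\int_Bh(x-t')^2e^{2x^\top t'}dt'.$$

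If the last integral is zero, then $\chi_t(x)=0$ for almost every $t\in B$. Otherwise,

$$\chi_t(x)^2\le e^{\Delta^2}\frac{h(x-t)^2e^{2x^\top t}}{\int_Bh(x-t')^2e^{2x^\top t'}dt'}.$$

So we can take $K=e^{\Delta^2}$. By (4) and Lemma 1, $J(t)\ge c\gamma\|h_t\phi\|_2$. It remains to show that

$$M_{LR}(t)\le C\gamma^2\|h_t\phi\|_2^2. \tag{9}$$

Fix $i$. Let $\mu$ be the probability measure on $A_i+t$ with density proportional to $\phi^2$, and let $x_0$ be the point of $A_i+t$ closest to the origin. Projection onto a convex set is nonexpansive, so $|x_0-x_i|\le2|t|$. Therefore

$$(v^\top x)^2/p(x)\le C\gamma^2e^{0.6|x-x_0|^2}.$$

In polar coordinates about $x_0$, the radial density of $\mu$ along each ray is $r^{d-1}e^{-r^2}$ times a nonincreasing function of $r$. Comparison with the density proportional to $r^{d-1}e^{-r^2}$ gives $\int e^{0.9|x-x_0|^2}d\mu\le10^{d/2}$.

For a polynomial $f$ and a log-concave probability measure $\mu$, we have $\|f\|_{L^6(\mu)}\le C\|f\|_{L^2(\mu)}$, with $C$ depending only on the degree (Carbery and Wright 2001). Hölder's inequality with exponents $3$ and $3/2$ thus gives

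$$\int\frac{(v^\top x)^2h_t^2}{p}\,d\mu\le C\gamma^2\int h_t^2\,d\mu .$$

Removing the normalization of $\mu$ and summing over $i$ proves (9).

(b) Put $\lambda=\gamma\ell$, $\Lambda=\sum_j\lambda_j$, $\Pi=\prod_j\lambda_j$, and

$$u(y)=\big(\min_jy_j\big)_+e^{-\lambda^\top y},\qquad y\in\mathbb R^k .$$

A minimum of independent exponential variables is exponential, so

$$\int u=\frac1{\Lambda\Pi},\qquad\int u^2=\frac1{2^{k+1}\Lambda^2\Pi}.$$

Let $z=Wt$ and $y=Wx-\gamma\mathbf 1-z$. Then

$$h_t(x)=\big(\min_jy_j\big)_+,\qquad L(x)=e^{-\rho^2/2-\lambda^\top(z+y)}.$$

Under $\phi$, the vector $y$ has density $e^{-\rho^2/2-\lambda^\top(z+y)}\phi_S(z+y)$. Given $y$, the score $v^\top x$ is normal with mean $v^\top x^*+O(1+|y|)$ and variance at most one.

Choose

$$\chi_t(x)=u(y)\Big(\phi_S(z)\int u^2\Big)^{-1/2}.$$

When $t$ is standard normal, $z$ has density $\phi_S$. Hence $\int_B\chi_t(x)^2\phi(t)\,dt\le1$, and $K=1$.

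Write $b(z)=(v^\top x^*)e^{-\rho^2/2-\lambda^\top z}$. Rescaling $y$ by $\gamma$ and using dominated convergence, we have, uniformly on $B$,

$$D(t)\sim b(z)\phi_S(z)\int u,\qquad M_{LR}(t)\sim J(t)^2\sim b(z)^2\phi_S(z)\int u^2. \tag{10}$$

Lemma 3 now gives $C=1$, and (10) gives (8). □

The constant in (b) is sharp, since $Z_{LR}$ has gain one and $B$ can be arbitrarily large. More generally, let $G$ be continuous with $\inf G>0$ and $\int G\phi_S=1$. By the calculation leading to (10), the LR estimator under the sampler $p(x)G(Wx-\gamma\mathbf 1)$ has limiting gain $G(Wt)$. Precision can thus be moved between translations, but its total cannot be increased.

**Corollary 5** Suppose that the hypotheses of Theorem 4 hold for every $B$. Then $M_Z(t)=o(M_{LR}(t))$ only on a null set of $t$. In Example 1, if $\liminf_\gamma\Gamma_Z(t)\ge1$ for almost every $t$, then $\liminf_\gamma\Gamma_Z(t)=1$ for almost every $t$.

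*Proof.* Apply Fatou's lemma to Theorem 4 and let $B$ increase to $\mathbb R^d$. □

### 2.3 Multiple Runs

Stratification, antithetic sampling, randomized quasi-Monte Carlo and finite differences use dependent runs. In their nonadaptive forms, they can be written as

$$Z(f)=\sum_{i=1}^N\big(\alpha_if(Y_i)+\beta_i^\top\nabla f(Y_i)\big), \tag{11}$$

where the joint law of the points and coefficients does not depend on $f$. We set $\nabla f=0$ where it does not exist. In Example 1, $h_t$ depends on $t$ only through $z=Wt$, so we now index by $z$.

**Theorem 6** In Example 1, let $Q\subset\mathbb R^k$ be a compact box with nonempty interior. Let $Z$ have the form (11) with any $N=N(\gamma)$, and suppose that $\mathbb EZ(h_z)/D(z)\to1$ uniformly on $Q$. Then

$$\liminf_{\gamma\to\infty}\int_Q\frac{N\,M_Z(z)}{M_{LR}(z)}\,\phi_S(z)\,dz\ge c_Q>0,$$

where $c_Q$ depends only on $Q$ and the model. For $k=1$ we can take $c_Q=(\int_Q\phi_S)^2$.

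*Proof.* We keep the notation of the preceding proof and define

$$V(z)=\frac{Z(h_z)}{b(z)\int u}.$$

By (10), uniformly on $Q$,

$$\mathbb EV\to\phi_S,\qquad\mathbb EV^2=(1+o(1))\frac{\Pi}{2^{k+1}}\frac{M_Z}{M_{LR}}\phi_S . \tag{12}$$

We may assume that $\int_Q\mathbb EV^2<\infty$. Put $y_i=WY_i-\gamma\mathbf 1$. For each realization, $V$ agrees almost everywhere with a linear combination of the functions $u(y_i-z)$ and $\partial_ju(y_i-z)$.

Consider the differential operator

$$\mathcal D=\Big(1+\Lambda^{-1}\sum_j\partial_j\Big)\prod_j\big(1+\lambda_j^{-1}\partial_j\big).$$

Applying $\sum_j\partial_j$ to $(\min_jy_j)_+$ gives the indicator of the positive orthant. It follows that $\mathcal Du$ is the point mass at zero divided by $\Lambda\Pi$. Hence $u*\mathcal DF=F/(\Lambda\Pi)$ for smooth, compactly supported $F$. In particular, $\int V\,\mathcal DF$ depends on $F$ only through its values and gradients at the $y_i$.

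We now replace $F$ by a function that the estimator cannot distinguish from it, as is common in lower bounds for quadrature (Novak 1988). Fix a smooth, nonzero $F\ge0$ supported inside $Q$. Take the indicator of the union of the balls of radius $2/\gamma$ about the $y_i$, and let $\psi$ be its convolution with a standard mollifier of radius $1/\gamma$.

Then $\psi=1$ near each $y_i$, and its derivatives of order $r$ are $O(\gamma^r)$ uniformly in $N$. So $\mathcal D(F\psi)$ is bounded by a constant and is supported on a subset of $Q$ of volume at most $CN\gamma^{-k}$. Therefore

$$\Big(\int V\,\mathcal DF\Big)^2=\Big(\int V\,\mathcal D(F\psi)\Big)^2\le CN\gamma^{-k}\int_QV^2 .$$

Take expectations and apply Jensen's inequality. Since $\mathcal DF\to F$ uniformly, (12) proves the first claim.

For $k=1$, we first show that every $f(s)=(a_0+a_1s)e^{-s}$ satisfies

$$\Big(\int_0^Tf\Big)^2\le4\int_0^Tf^2\qquad\text{for all }T>0. \tag{13}$$

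For $T\le4$ this follows from the Cauchy–Schwarz inequality. For $T>4$, let $\bar f(s)=\int_s^\infty f=2f(s)+f'(s)$, so that $(\bar f^2+f^2)'=-4f^2$. With $a=f(0)$ and $r=\bar f(T)$, direct calculation gives

$$\bar f(0)=\frac{re^T+Ta}{1+T},\qquad f(T)=\frac{Tr+ae^{-T}}{1+T}.$$

By convexity, $f(T)^2\le(Tr^2+a^2)/(1+T)$. Hence

$$4\int_0^Tf^2-\Big(\int_0^Tf\Big)^2=a^2-f(T)^2+2r\bar f(0)-2r^2\ge\frac{T(a+r)^2+2r^2(e^T-1-2T)}{1+T}\ge0,$$

which proves (13).

The function $V$ vanishes to the right of the largest $y_i$. The other points cut the rest of $Q$ into at most $N$ intervals, and on each of them $V$ is $e^{\lambda z}$ times an affine function. Apply (13) on each interval, after reflecting and rescaling, and sum using the Cauchy–Schwarz inequality. This gives

$$\Big(\int_QV\Big)^2\le\frac{4N}\lambda\int_QV^2 .$$

Taking expectations and using (12) with $\Pi=\lambda$ completes the proof. □

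By (8) and Theorem 6, bounded relative error throughout $Q$ requires $N\ge c\gamma^k$. Independent replications of $Z_{LR}$ attain this order.

When $N=o(\gamma^k)$, the squared mean contributes $o(1)$ to the integral in Theorem 6, so the bound also holds for the variance. For $k=1$, $c_Q$ tends to one as $Q$ grows. In this regime, dependence between runs cannot improve even the constant, averaged over a wide range of thresholds.

## 3 EXAMPLES

This section evaluates the bounds analytically in some toy models and in the option example of Bai et al. (2022a).

### 3.1 Toy Examples

In Example 1, the pathwise derivative equals $v^\top w_j$ where the $j$th function attains the minimum. The calculation leading to (10) gives

$$\frac{M_{IPA}(t)}{M_{LR}(t)}\to2\,\frac{\big(\sum_j\ell_j\big)\sum_j\ell_j(v^\top w_j)^2}{\big(\sum_j\ell_j\,v^\top w_j\big)^2}.$$

By (8), the variances have the same limiting ratio. The limit is $2$ for $k=1$, so Theorem 2 is sharp. For $g(x)=\min_{j\le k}x^{(j)}$, the minimum of $k$ coordinates, and $v$ the first coordinate vector, the limit is $2k$.

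The second toy example of Bai et al. (2022a) has a positive quadratic payoff on a union of two half-planes. Its dominating points are $(2\gamma/5,\gamma/5)$ and $(\gamma/5,2\gamma/5)$, and $v=(1,0)$. Both assumptions hold, so Theorem 4(a) applies.

The constant in Theorem 4(a) can exceed one. Take $d=1$, $v=1$, $g(x)=\max\{x,-x/2\}$ and $h=(g-\gamma)_+$. The sampler (1) spends half of its samples near $-2\gamma$. Lowering that weight to a fixed $\varepsilon>0$ gives limiting gain $2(1-\varepsilon)$ at every $t$.

Assumption 2 cannot be dropped from Theorem 4. If $g$ is linear, $h=(g-\gamma)_+$, and $v$ is orthogonal to $\nabla g$, then $Z_{IPA}(h_t)=0$ for all $t$ and the gain is infinite.

### 3.2 Basket Option

After a rotation, the geometric basket payoff of Bai et al. (2022a) is proportional to $(e^{\tau(x^{(1)}-\gamma)}-1)_+$, where $\tau>0$ is fixed and $\gamma$ grows with the strike. Its delta is a multiple of the derivative in a direction $v$ with $v_1\ne0$. This payoff is not piecewise polynomial, but the comparison can be made directly:

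$$\frac{M_{LR}(0)}{M_{IPA}(0)}=\frac{\mathbb E\big[\big(v_1^2(\gamma+U)^2+1-v_1^2\big)(e^{\tau U}-1)^2\big]}{v_1^2\tau^2\,\mathbb E[e^{2\tau U}]},$$

where $U$ has density proportional to $e^{-2\gamma s-s^2/2}$ on $s>0$. Rescaling by $2\gamma$ and using dominated convergence shows that the ratio tends to $1/2$.

Under crude MC, the same formula holds with density proportional to $e^{-\gamma s-s^2/2}$, and the ratio tends to $2$. The squared mean is negligible in both cases. For large strikes, IPA is therefore the better choice without IS. With IS, applying LR to the same samples asymptotically halves the variance.

## 4 CONCLUSION

Under the mixture sampler, replacing IPA by LR asymptotically reduces the total variance of an expected-excess gradient by a factor of at least two. Under Assumptions 1 and 2, the LR second moment then has the best order among unbiased elementary estimators for almost every translation of the payoff. In Example 1, its leading coefficient cannot be improved uniformly either.

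The bounds do not cover adaptive or nonlinear procedures, which can learn the translation from early runs. The sharp constant for multiple runs when $k\ge2$ remains open.
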